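\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\SRe}{\mathrm{SR}_\eps}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Linear Convergence of Gradient Descent with
Stochastic Fixed-Point Rounding under the Polyak--{\L}ojasiewicz Inequality}
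\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding keeps the gradient descent method moving when its updates
fall below the resolution of a fixed-point format. For objective functions with
the Polyak--{\L}ojasiewicz property, Xia, Massei, and Hochstenbach obtained
linear convergence bounds for two rounding schemes in three regimes. We derive
all six bounds by one argument, which rests on a deterministic lemma about a
single coordinate. The lemma bounds the decrease of the objective from below by
an affine function of the rounding errors, so that only the means of these errors
are needed. The hypotheses and rates are those of the original result. The
argument also gives an explicit remainder, doubles the gain from biased rounding
when all updates are large, and supplies a factor of two that is missing from the
original proof in the mixed regime.
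\end{abstract}

\section{Introduction}\label{sec:intro}
Fixed-point formats with few bits make the training of machine learning models
cheap in energy and in hardware. Their drawback for the gradient descent method
(GD) is that rounding to the nearest number erases small updates. Stochastic
rounding ($\SR$) retains such updates on average, and is widely used for this
reason \cite{gupta,croci,survey}. This note concerns its effect on problems with
the \emph{Polyak--{\L}ojasiewicz} (PL) property, for which exact GD converges
linearly \cite{polyak,karimi}.

\medskip
\textbf{Previous work.}
Xia, Massei, Hochstenbach, and Koren \cite{float} introduced $\eps$-biased
stochastic rounding ($\SRe$), which favors rounding away from zero. Xia, Massei,
and Hochstenbach \cite{XMH} then gave linear convergence bounds for fixed-point
GD with $\SR$ and $\SRe$ under the PL inequality. They distinguish whether all,
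none, or some of the entries of the update reach the grid spacing, and analyze
the three cases in turn. We know of no other proof of their bounds. Kim and Park
\cite{kim} have recently studied a different question, the hitting times of GD
with $\SR$ on quadratics. General results on biased gradient methods
\cite{ajalloeian,beznosikov} impose norm-wise conditions, whereas the mixed-case
rate of \cite{XMH} gives different weights to different coordinates.

\medskip
\textbf{Contributions of the paper.}
We give a shorter proof of the main result of \cite{XMH}. The only obstacle to
repeating the proof for exact arithmetic in \cite{polyak,karimi} is the square of
the rounded update. We replace this square by an affine upper bound before taking
any expectation (Lemma~\ref{lem:key}). Both rounding schemes and all three cases
are then covered by a single computation.

The tools have precedents. Beznosikov et al.\ \cite{beznosikov} control the second
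moment of an update by its mean inner product with the gradient. Estimates of this
type also occur in \cite{XMH}, pathwise for large updates and in expectation for
small ones, and Lemma~\ref{lem:key}(b) is the pathwise form of the latter.
Lemma~\ref{lem:key}(a) has no counterpart in \cite{XMH}. It bounds a parabola by a
chord, as in the usual proof of the Bhatia--Davis inequality \cite{bhatia}. No
result of \cite{XMH} is assumed.

\medskip
\textbf{Notations.}
The Euclidean norm is $\|\cdot\|$, the $1$-norm is $\|\cdot\|_1$, and
$\sign 0=0$. The spacing of the fixed-point grid is $u$, and $\lfloor z\rfloor$
is the largest element of $u\mathbb Z$ not exceeding $z$. A run of $k$ steps
involves finitely many roundings, so it has finitely many \emph{outcomes}; we
consider only those of positive probability. As in \cite{XMH}, the symbol
$\lesssim$ omits an error of order $u^2$ whose constant grows at most
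polynomially in $n$, $L$, and $\chi$. Here $n$ is the dimension, $L$ is the
Lipschitz constant of the gradient, and $\chi$ bounds the distance from the
iterates to a minimizer.

\subsection{Problem setting}
Let $f:\R^n\to\R$ attain its minimum $f^*$ at $\bx^*$. Suppose that $\nabla f$ is
$L$-Lipschitz and that the PL inequality
\begin{equation}\label{eq:PL}
2\mu\,(f(\bx)-f^*)\le\|\nabla f(\bx)\|^2
\end{equation}
holds on $\R^n$. Integrating the Lipschitz condition along a segment gives
\begin{equation}\label{eq:descent}
f(\bx-\bd)\le f(\bx)-\tfrac12\sum_{i=1}^n\big(2\,\nabla f(\bx)_i\,d_i-L\,d_i^2\big).
\end{equation}
Fixed-point GD with stepsize $t>0$ starts at $\tx^{(0)}=\bx^{(0)}$, and its step
$j$ reads
\begin{equation}\label{eq:gd}
\bg=\nabla f(\tx^{(j)}),\qquad \bz=t\,(\bg+\bsigma_1),\qquad
\bd=\bz+\bsigma_2,\qquad \tx^{(j+1)}=\tx^{(j)}-\bd .
\end{equation}
Thus $\bsigma_1$ is the error in the computed gradient, and $\bsigma_2$ is the
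error made in rounding its product with $t$. We suppress the index $j$ on $\bg$,
$\bz$, $\bd$, $\bsigma_1$, and $\bsigma_2$. A step is in Case~I if $|z_i|\ge u$
for every $i$, in Case~II if $|z_i|<u$ for every $i$, and in Case~III if both
kinds of coordinates occur.

\subsection{Main theoretical contributions}
We prove the following result of \cite[Sec.~1.2]{XMH}, whose standing hypotheses
are listed in Assumption~\ref{ass}. The parameters $\theta_j$, $\alpha_j$,
$\tau_1$, and $\tau_2$ are defined in Section~\ref{sec:param}. Let $J_1,J_2,J_3$
partition $\{0,\dots,k-1\}$ into the steps in Cases I, II, and III. Suppose that
$t\le\frac1{4L}$ and that $\theta_j>0$ on $J_2\cup J_3$. With $\SR$ for both
$\bsigma_1$ and $\bsigma_2$,
\begin{equation}\label{eq:mainSR}
\E[f(\tx^{(k)})-f^*]\lesssim(1-\mu t)^{|J_1|}
\prod_{j\in J_2}(1-\mu t\theta_j)
\prod_{j\in J_3}(1-\mu(t+\alpha_j))\,(f(\bx^{(0)})-f^*).
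\end{equation}
With $\SR$ for $\bsigma_1$ and $\SRe$ for $\bsigma_2$,
\begin{equation}\label{eq:mainSRe}
\begin{split}
\E[f(\tx^{(k)})-f^*]\lesssim{}&(1-\mu(t+\tau_1))^{|J_1|}
\prod_{j\in J_2}(1-\mu\theta_j(t+\tau_2))\\
&\times\prod_{j\in J_3}(1-\mu(t+\alpha_j+\theta_j\tau_2))\,(f(\bx^{(0)})-f^*).
\end{split}
\end{equation}
In both bounds every contraction factor lies in $(0,1)$.

These statements are contained in Theorem~\ref{thm:main}, which makes the omitted
error explicit and allows $2\tau_1$ in place of $\tau_1$. Table~\ref{tab} shows
where the individual bounds of \cite{XMH} are recovered. Two side assertions of
\cite{XMH} on the size of $\tau_1$ and $\tau_2$ need correction; this does not
affect \eqref{eq:mainSR} or \eqref{eq:mainSRe}, and is explained in
Section~\ref{sec:compare}.

\begin{table}[ht]
\centering
\caption{The bounds of \cite{XMH} and their place in this note.}\label{tab}
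\smallskip
\begin{tabular}{llll}
\toprule
Case & Result & In \cite{XMH} & Here\\
\midrule
I & Rates for $\SR$ and $\SRe$ & Cor.~10, Thm.~9 & Theorem~\ref{thm:main}\\
II & Rates for $\SR$ and $\SRe$ & Props.~12, 14 &
Theorem~\ref{thm:main}, Section~\ref{sec:further}\\
III & Rates for $\SR$ and $\SRe$ & Props.~15, 16 & Theorem~\ref{thm:main}\\
I & Pathwise rate & Thm.~7 & Section~\ref{sec:further}\\
II & Monotonicity & Props.~11, 13 & Section~\ref{sec:further}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}
Section~\ref{sec:round} computes the means of the rounding errors.
Section~\ref{sec:gd} states the assumptions and proves the lemma on one
coordinate. The main theorem is proved in Section~\ref{sec:conv}.
Section~\ref{sec:compare} relates the proof to the original one, and
Section~\ref{sec:concl} concludes.

\section{Number representation and rounding schemes}\label{sec:round}
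Overflow is excluded throughout, so we identify the representable numbers with
$u\mathbb Z$. Sums and differences of such numbers are exact.

\subsection{Review of rounding methods}
Let $0\le\eps<1$, $z\in\R$, and $q=(z-\lfloor z\rfloor)/u$. The scheme $\SRe$
returns $\lfloor z\rfloor+u$ with probability $q+\eps\sign z$, clipped to
$[0,1]$, and returns $\lfloor z\rfloor$ otherwise. Each rounding uses fresh
randomness. The unbiased scheme $\SR$ is the case $\eps=0$, so we treat the two
together.

Every possible result $d$ of rounding $z$ satisfies
\begin{equation}\label{eq:round}
d\in u\mathbb Z,\qquad |d-z|\le u,\qquad \sign d\in\{0,\sign z\}.
\end{equation}
Subtracting $q$ from the clipped probability gives the mean error
\begin{equation}\label{eq:h}
\E[d-z]=u\,h(z)\sign z,\qquad
h(z):=\begin{cases}\min\{\eps,1-q\},&z>0,\\ \min\{\eps,q\},&z\le0.\end{cases}
\end{equation}

\subsection{The bias of a sequence of operations}
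Consider a fixed finite sequence of the operations $+,-,*,/$ that, in exact
arithmetic, meets no division by zero for inputs in a compact set $\cK$. Suppose
that its fixed-point evaluation involves $m$ roundings. Let $F(\bx,\bdelta)$ be
the output when the $l$th rounding is replaced by the addition of $\delta_l$, for
$l=1,\dots,m$. The exact value is $F(\bx,\mathbf 0)$. Put
\[
c:=\max_{\bx\in\cK}\ \frac12\sum_{l=1}^m
\Big|\frac{\partial^2F}{\partial\delta_l^2}(\bx,\mathbf 0)\Big|.
\]
The next lemma serves only to express our remainder in terms of $u$. It is
\cite[Prop.~2]{XMH}, and we include its Taylor argument, which draws on
\cite{linnainmaa,connolly}.

\begin{lemma}\label{lem:bias}
If $\bdelta$ is the vector of errors produced by $\SR$, then
$|\E[F(\bx,\bdelta)]-F(\bx,\mathbf 0)|\le c\,u^2+\cO(u^3)$, uniformly over
representable $\bx\in\cK$.
\end{lemma}
\begin{proof}
By \eqref{eq:h} with $\eps=0$, each $\delta_l$ has mean zero given the earlier
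errors. Hence $\E[\delta_l]=0$ and $\E[\delta_l\delta_r]=0$ for $l\ne r$, while
$|\delta_l|\le u$. By compactness, $F$ is smooth with bounded third derivatives
on $\cK\times[-u_0,u_0]^m$ for some $u_0>0$. For $u\le u_0$, take the expectation
of its second-order Taylor expansion in $\bdelta$ about $\mathbf 0$.
\end{proof}

\section{Gradient descent method with fixed-point arithmetic}\label{sec:gd}

\subsection{The general assumptions}
We work under the hypotheses of \cite[Assumption~1]{XMH}.

\begin{framed}
\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The gradient of $f$ is $L$-Lipschitz, and \eqref{eq:PL} holds with
$0<\mu\le L/2$.
\item Both $t$ and $\bx^{(0)}$ are representable, and no operation overflows.
\item The iterates stay in a compact set $\cK$, within distance $\chi$ of $\bx^*$.
\item Each entry of $\nabla f$ is computed with $\SR$ by a sequence of operations
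as in Lemma~\ref{lem:bias}, with $c$ bounded by a polynomial in $n$, $L$, and
$\chi$.
\item At each step, $|\sigma_{1,i}|\le|g_i|$ for $i=1,\dots,n$.
\end{enumerate}
\end{assumption}
\end{framed}

Let $b$ be the largest value of $|\E[\sigma_{1,i}\mid\tx^{(j)}]|$ over all
coordinates, steps $j<k$, and outcomes, and let $c$ now be the largest of the $n$
constants in item~4. By Lemma~\ref{lem:bias} and items 1 and~3,
\begin{equation}\label{eq:b}
b\le c\,u^2+\cO(u^3),\qquad \|\bg\|_1\le M:=\sqrt n\,L\chi .
\end{equation}

At step $j$ let $\cC_1=\{i:|z_i|\ge u\}$ and $\cC_2=\{i:|z_i|<u\}$. Case~I means
$\cC_2=\emptyset$, Case~II means $\cC_1=\emptyset$, and Case~III means that
neither set is empty. As in \cite{XMH}, the condition of a case is imposed on all
outcomes. The two sets may therefore vary with $j$ but are not random.

\subsection{The decrease along one coordinate}
We bound a single summand of \eqref{eq:descent} from below. No probability is
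involved.

\begin{lemma}\label{lem:key}
Let $g,\sigma_1,\sigma_2\in\R$ with $|\sigma_1|\le|g|$, and let
$z=t(g+\sigma_1)$ and $d=z+\sigma_2$ satisfy \eqref{eq:round}.
\begin{enumerate}
\item[\textup{(a)}] If $|z|\ge u$ and $t\le\frac1{4L}$, then $u\le2t|g|$ and
\[
2gd-Ld^2\ \ge\ tg^2+2g\sigma_2+(tg-u\sign g)\,\sigma_1 .
\]
\item[\textup{(b)}] If $|z|<u$, and $\theta\in\R$ satisfies $\theta\le2-Lu/|g|$
whenever $g\neq0$, then
\[
2gd-Ld^2\ \ge\ \theta\,gd\ =\ \theta\,(tg^2+g\sigma_2+tg\,\sigma_1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $g=0$, then $z=d=0$ and there is nothing to prove. The statement is unchanged
when $g,\sigma_1,\sigma_2$ all change sign, so let $g>0$. Then $0\le z\le2tg$ and
$0\le d\le z+u$.

(a) We have $u\le z\le 2tg$. In particular $0\le z-u\le4tg$, so
\[
d^2\le(z-u)^2+4uz\le4tg\,(z-u)+4ut\,(g+\sigma_1)=4t\,(gz+u\sigma_1).
\]
Thus $Ld^2\le d^2/(4t)\le gz+u\sigma_1$. Subtract this from $2gd=2gz+2g\sigma_2$
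and insert $z=t(g+\sigma_1)$.

(b) The grid point $d$ is less than $2u$, so $d\le u$ and
$Ld^2\le Lu\,d\le(2-\theta)\,gd$.
\end{proof}

\section{Convergence analysis of GD with fixed-point arithmetic}\label{sec:conv}
From now on $\bsigma_2$ is produced by $\SRe$ with $0\le\eps<1$. We write
\[
\Delta_j:=\E[f(\tx^{(j)})-f^*],\qquad G_j:=\E\|\nabla f(\tx^{(j)})\|^2 .
\]
The parameters below are defined when $G_j>0$, which we assume for $j<k$. If
$G_j=0$, then $\tx^{(j)}$ is a minimizer in every outcome and GD remains there.

\subsection{The parameters of the convergence rate}\label{sec:param}
At step $j$ put $\nu_i:=\E[g_i\sigma_{2,i}]$. By item~5 of
Assumption~\ref{ass}, a nonzero $z_i$ has the sign of $g_i$. Conditioning on
$(g_i,z_i)$ and using \eqref{eq:h}, we get
\begin{equation}\label{eq:nu}
\nu_i=u\,\E[\,|g_i|\,h(z_i)\,],\qquad\text{so that}\qquad
0\le\nu_i\le\eps u\,\E|g_i| .
\end{equation}
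Let $\beta_j\in[0,\eps]$ be any number such that
\begin{equation}\label{eq:beta}
\nu_i\ge\beta_j\,u\,\E|g_i|,\qquad i=1,\dots,n.
\end{equation}
In \cite{XMH}, $\beta_j$ is the least of the conditional biases $h(z_i)$, used as
a deterministic lower bound for them. By \eqref{eq:nu}, this choice satisfies
\eqref{eq:beta}. The remaining parameters of \cite{XMH} are
\begin{equation}\label{eq:theta}
\theta_j:=\min_{g_i\ne0}\Big(2-\frac{Lu}{|g_i|}\Big)<2,\qquad
\alpha_j:=\frac{t\,(\theta_j-1)}{G_j}\sum_{i\in\cC_2}\E[g_i^2],
\end{equation}
where the minimum runs over all coordinates and outcomes at step $j$, and
\begin{equation}\label{eq:tau}
\tau_1:=\min_{j\in J_1}\frac{n\min_i\nu_i}{G_j},\qquad
\tau_2:=\min_{j\in J_2\cup J_3}\frac{\beta_j\,u\,\E\|\bg\|}{G_j}.
\end{equation}
Both are nonnegative, and both vanish for $\SR$. The proof below applies equally
to any smaller nonnegative values, so the minima in \eqref{eq:tau} may also be
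taken over all steps.

\subsection{Convergence of GD for the three cases}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $t\le\frac1{4L}$. Suppose that each of the
steps $j=0,\dots,k-1$ is in one of the three cases, in any order, with
$\theta_j>0$ in Cases II and III. Put
\[
s_j:=\begin{cases}
t+\tau_1&\text{in Case I},\\
\theta_j\,(t+\tau_2)&\text{in Case II},\\
t+\alpha_j+\theta_j\tau_2&\text{in Case III}.
\end{cases}
\]
Then $0<\mu s_j<\frac34$ for each $j$, and
\begin{equation}\label{eq:main}
\E[f(\tx^{(k)})-f^*]\le\prod_{j=0}^{k-1}(1-\mu s_j)\,(f(\bx^{(0)})-f^*)
+kt\,\sqrt n\,L\chi\,b .
\end{equation}
The same conclusions hold with $2\tau_1$ in place of $\tau_1$.
\end{theorem}

\begin{proof}
Fix $j$. In \eqref{eq:descent}, apply Lemma~\ref{lem:key}(a) for $i\in\cC_1$ and
Lemma~\ref{lem:key}(b) with $\theta=\theta_j$ for $i\in\cC_2$. In both bounds the
coefficient of $\sigma_{1,i}$ is a function of $\tx^{(j)}$. Its modulus is at most
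$t|g_i|$ in (a), because $0<u\le2t|g_i|$, and equals $\theta_jt|g_i|$ in (b). Set
$w_j:=\theta_j$ in Case~II and $w_j:=2$ otherwise. Conditioning on $\tx^{(j)}$ and
using \eqref{eq:b}, we see that the terms containing $\bsigma_1$ have total
expectation at least $-w_jtMb$. Therefore
\begin{equation}\label{eq:step}
\Delta_{j+1}\le\Delta_j-\tfrac12D+\tfrac12w_jtMb,\qquad
D:=(t+\alpha_j)\,G_j+2\sum_{i\in\cC_1}\nu_i+\theta_j\sum_{i\in\cC_2}\nu_i .
\end{equation}

In Case~I we have $\alpha_j=0$, and \eqref{eq:tau} gives
$D\ge(t+2\tau_1)\,G_j$. In the other cases, $0<\theta_j<2$, \eqref{eq:beta}, and
$\|\bg\|_1\ge\|\bg\|$ give
\[
D\ge(t+\alpha_j)\,G_j+\theta_j\beta_ju\,\E\|\bg\|
\ge(t+\alpha_j+\theta_j\tau_2)\,G_j .
\]
Since $t+\alpha_j=\theta_jt$ in Case~II, we always have $D\ge s_jG_j$.

Next we bound $s_j$. In Case~I, \eqref{eq:nu} and $u\le2t|g_i|$ yield
$\tau_1\le\sum_i\nu_i/G_j\le2\eps t$, so $t\le s_j\le t+2\tau_1<5t$. In the other
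cases, $t+\alpha_j$ is a convex combination of $t$ and $\theta_jt$, and hence lies
in $(0,2t)$. Moreover, \eqref{eq:theta} implies
$Lu\|\bg\|\le(2-\theta_j)\|\bg\|^2$ in every outcome, whence
\begin{equation}\label{eq:tau2}
\theta_j\tau_2\le\eps\,\theta_j(2-\theta_j)/L\le\eps/L .
\end{equation}
So $0<s_j<\frac3{2L}$ in all cases, and $0<\mu s_j<\frac34$.

Finally, \eqref{eq:PL} gives $G_j\ge2\mu\Delta_j$, and \eqref{eq:step} becomes
\begin{equation}\label{eq:rec}
\Delta_{j+1}\le(1-\mu s_j)\,\Delta_j+\tfrac12w_jtMb .
\end{equation}
As $w_j\le2$, iterating proves \eqref{eq:main}. The estimates for Case~I were
made for $t+2\tau_1$, which proves the last assertion.
\end{proof}

By \eqref{eq:b}, the remainder in \eqref{eq:main} is at most
$t\sqrt nL\chi\,(cu^2+\cO(u^3))$ per step. This is the term that $\lesssim$ omits
at each step in \cite{XMH}; see the proof of Lemma~4 there. It vanishes when the
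computed gradient is unbiased. Thus $\eps=0$ gives \eqref{eq:mainSR}, and
$\eps>0$ gives \eqref{eq:mainSRe}.

\subsection{Further consequences}\label{sec:further}
The accumulation of the omitted terms is not tracked in \cite{XMH}. They do not in
fact grow with the number of steps, however small the positive $\theta_j$ may be.

\begin{proposition}\label{prop:uniform}
In \eqref{eq:main}, the factor $kt$ may be replaced by $nK^2/\mu$, where
$K:=2(1+tb/u)=2+\cO(u)$.
\end{proposition}
\begin{proof}
The sum $\sum_{j<k}\mu s_j\prod_{j<l<k}(1-\mu s_l)$ telescopes to
$1-\prod_{l<k}(1-\mu s_l)\le1$. By \eqref{eq:rec}, it is therefore enough to show
that $\frac12w_jt\le nK^2s_j$. In Case~II this follows from $w_jt\le s_j$.
Otherwise pick $r\in\cC_1$. For each $i\in\cC_2$,
\[
|g_i|=\big|\E[z_i/t-\sigma_{1,i}\mid\tx^{(j)}]\big|\le u/t+b\le K|g_r|,
\]
because $u\le2t|g_r|$. Hence
$tG_j\le nK^2\,t\sum_{i\in\cC_1}\E[g_i^2]\le nK^2(t+\alpha_j)\,G_j\le nK^2s_jG_j$.
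\end{proof}

The bounds of \cite{XMH} that are specific to one case follow as well.

\medskip
\noindent\textbf{Case I.}
For any rounding that satisfies \eqref{eq:round}, we have
$|d_i|\le2|z_i|\le4t|g_i|\le|g_i|/L$, so $Ld_i^2\le g_id_i$. Put
$\gamma_j:=\min_id_i/(tg_i)$. Then \eqref{eq:descent} and \eqref{eq:PL} give, in
every outcome,
\[
f(\tx^{(j+1)})-f^*\le f(\tx^{(j)})-f^*-\tfrac12\bg^T\bd
\le(1-\mu t\gamma_j)\,(f(\tx^{(j)})-f^*).
\]

\noindent\textbf{Case II.}
Lemma~\ref{lem:key}(b) does not restrict $t$, and gives
$f(\tx^{(j+1)})\le f(\tx^{(j)})-\frac12\theta_j\sum_i|g_id_i|$ in every outcome.
If $\theta_j>0$, the objective thus decreases strictly whenever the iterate moves.
So does its expectation, unless the computed gradient is zero in every outcome.
If all steps are in Case~II, the proof of Theorem~\ref{thm:main} uses the bound on
$t$ only to bound $\mu s_j$, and \eqref{eq:tau2} shows that $\mu s_j<Lt+\eps/2$.
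Hence \eqref{eq:main} holds, with factors in $(0,1)$, for all
$t\le(1-\eps/2)/L$. This range includes the stepsizes $t\le\frac1L$ for $\SR$ and
$t\le\frac1{(1+2\eps)L}$ for $\SRe$ in \cite[Props.~12 and 14]{XMH}.

\section{Comparison with the original analysis}\label{sec:compare}
For large updates, \cite{XMH} first bounds the relative error of the update by a
case analysis on signs and magnitudes. For small updates, it computes the first
and second moments of the update, once for $\SR$ and once for $\SRe$. These
computations sum over the possible values of the gradient and, for $\SRe$, over
the three ranges of the clipped probability. The estimates are then recombined for
the mixed case. Lemma~\ref{lem:key} and \eqref{eq:step} replace all of these
steps. No second moment of the update is computed, and the distribution of
$\bsigma_2$ enters only through \eqref{eq:nu}.

The coefficient $2$ of $g\sigma_2$ in Lemma~\ref{lem:key}(a) is what yields the
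stated rate in Case~III. In the first display of the proof of
\cite[Prop.~16]{XMH}, the sum $\sum_{i\in\cC_1}\nu_i$ enters with weight
$\frac12$, but has weight $1$ after the next equality sign. With weight $\frac12$,
that argument gives only $\min\{1,\theta_j\}\,\tau_2$ in place of
$\theta_j\tau_2$. Inequality \eqref{eq:step} shows that weight $1$ is valid, so
the bound holds as its authors stated it.

The two side assertions mentioned in the introduction are $\tau_1>0$ and
$0<\tau_2<2\eps t$. To test them, take $f(x)=x^2/2$, whose gradient is computed
exactly, with $L=1$, $\mu=\eps=\frac12$, $t=\frac18$, $u=2^{-8}$, and $k=1$.
\begin{itemize}
\item For $x^{(0)}=-8u$, the step is in Case~I and $z=-u$ is returned unchanged,
so $\tau_1=0$. Exactly representable products are the only obstruction to
positivity: for $\eps>0$, \eqref{eq:h} gives $h(z)>0$ unless
$z\in\{0,-u,-2u,\dots\}$. If no $z_i$ with $g_i\ne0$ takes such a value, then
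$\tau_1>0$, and $\tau_2>0$ when $\beta_j$ is the least of the corresponding
$h(z_i)$.
\item For $x^{(0)}=3u$, the step is in Case~II with $\theta_0=\frac53$ and
$\beta_0=h(\frac38u)=\frac12$, so $\tau_2=\frac16>\frac18=2\eps t$. The role of
the upper bound on $\tau_2$ is to keep the contraction factors positive, and
\eqref{eq:tau2} does this in our proof.
\end{itemize}

\section{Conclusion}\label{sec:concl}
Under the assumptions of \cite{XMH}, the decrease achieved by a rounded gradient
step is bounded below by an affine function of the two rounding errors. Taking its
expectation and applying the PL inequality proves the linear convergence bounds
for $\SR$ and $\SRe$ in all three cases at once. The only remainder comes from the
bias of the computed gradient, and it is of order $u^2$ uniformly in the number of
steps.

\end{document}
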